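# TOPOLOGICAL DERIVATIVES WITH MEMORY FOR QUASISTATIC CONTACT PROBLEMS

Claude

*Autonomous unpublished manuscript*

We study the effect of small holes on a two- or three-dimensional elastic body in quasistatic contact with Tresca friction. For bilateral contact, for smooth normal compliance and for the time-discrete Signorini problem, we prove that smooth functionals of the boundary displacement and contact stress have a topological derivative for almost every load, in the Gaussian sense, and almost every time. For the Signorini problem in continuous time the load must also be stable, and a sufficient condition for this is given. The material may be anisotropic, with Hölder coefficients, and the body force is continuous in space. The holes need not be round, and nothing is assumed about the stick and slip zones. The derivative is an integral over the loading history. For the first three models a necessary optimality condition is obtained with no exceptional loads. Two plane examples show that the history cannot be omitted and that the Signorini–Tresca evolution can have two solutions for a smooth load.

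**Keywords:** quasistatic contact, Tresca friction, topological derivative, optimality condition, non-uniqueness.

## 1. Introduction

Let an elastic body occupy a domain $\Omega\subset\mathbb R^d$, and let $J(\Omega)$ be a cost computed from its displacement. Topology optimization asks where material should be removed in order to lower $J$. The topological derivative answers this question to first order in the volume of a small hole. The notion goes back to Eschenauer *et al.* (1994). It was made rigorous for linear elliptic problems by Sokołowski and Żochowski (1999) and Garreau *et al.* (2001), and for linear evolution equations by Amstutz *et al.* (2008).

Most results on contact problems are static. Sokołowski and Żochowski (2005) treat the frictionless Signorini problem by domain decomposition and conical differentiability. Giusti *et al.* (2015) expand the energy of a frictionless model with small interpenetration, and Lopes *et al.* (2017) consider plane problems with given friction. Friction is delicate even in the static case, since the set of admissible friction forces is not polyhedric (Christof and Wachsmuth, 2018).

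In a quasistatic process, friction depends on the sliding velocity and the state solves a rate-independent evolution. Brokate and Christof (2025) show that such evolutions can fail to be directionally differentiable even in finite dimensions: for a sweeping process with a polyhedral set, differentiability at all inputs holds only if the set is non-obtuse. The static method therefore does not carry over.

The closest earlier work is that of Myśliński (2012). Lemma 1 of that paper states a topological derivative of the averaged normal contact stress for the plane Signorini–Tresca evolution, with an isotropic material and a circular hole. Lemma 2 there deduces an optimality condition. The formula involves the stress and the body force at the current time only. Its derivation differentiates one time step and leaves out the effect of the hole on the slip accumulated earlier.

The present paper corrects and extends these two results.

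- Theorem 2 gives the topological derivative for $d=2,3$, for anisotropic heterogeneous materials, for several holes of general shape and for general boundary functionals. It holds for almost every stable load with a spatially continuous body force, at almost every time.
- All loads are stable for bilateral contact, for smooth normal compliance (Theorem 1) and for the time-discrete Signorini problem (Corollary 1). For the Signorini problem in continuous time we prove stability only under a condition that prevents the contact zone from advancing.
- For the first three of these models, Theorem 3 and Corollary 1 give an optimality condition with no exceptional loads or times.
- Theorems 4 and 5 show that the lemma of Myśliński (2012) does not hold as stated. Its formula can vanish where the true derivative is positive, and for some smooth loads the state is not unique.

Several tools are borrowed. The replacement of a hole by a perturbation on a fixed sphere is due to Sokołowski and Żochowski (2005). The stability estimate is in the spirit of Mielke and Theil (2004). The convergence of velocities extends an argument for the play operator (Krejčí, 1996) by means of the truncation technique of Mignot (1976). Lemma 4 adapts proofs of Stepanov's theorem in Banach spaces (Bongiorno, 1998; Duda, 2008). In Theorem 3, holes play the role of Pontryagin's needle variations. For Coulomb friction, a finite-dimensional counterexample to uniqueness was given by Ballard (1999).

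Section 2 formulates the contact and optimization problems and proves stability. Section 3 contains the topological derivative, the optimality condition and the examples.

We write $I=[0,T]$, and a dot denotes the time derivative. The space of symmetric $d\times d$ matrices is $\mathcal S_d$, the strain of $v$ is $e(v)$, and $b^\pm=\max(\pm b,0)$. Subscripts $N$ and $T$ mark normal and tangential components. The letter $c$ denotes constants that may change from line to line.

## 2. Problem formulation

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain. Up to a null set, its boundary $\Gamma$ consists of disjoint open parts $\Gamma_0\neq\emptyset$, $\Gamma_1$ and $\Gamma_2$. We assume that the outward unit normal on $\Gamma_2$ is the restriction of a Lipschitz field $n$ on $\bar\Omega$.

The stress is $\sigma(u)=\mathbb Ce(u)$. The tensor $\mathbb C(x)$ is symmetric on $\mathcal S_d$, bounded, uniformly positive definite and locally Hölder continuous in $\Omega$. Given a friction bound $0\le g\in L^\infty(\Gamma_2)$, the displacement satisfies

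$$-\operatorname{div}\sigma(u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_0,\qquad \sigma(u)n=p\ \text{ on }\Gamma_1,$$

$$|\sigma_T|\le g,\qquad \sigma_T\cdot\dot u_T+g|\dot u_T|=0\quad\text{on }\Gamma_2 .$$

One of the following laws is imposed on $\Gamma_2$.

- **(S)** Signorini contact: $u_N\le0$, $\sigma_N\le0$, $u_N\sigma_N=0$.
- **(B)** Bilateral contact: $u_N=0$.
- **(C)** Normal compliance: $\sigma_N=-q(u_N)$, where $q$ is nondecreasing, $q(0)=0$, and $q'$ is bounded and Lipschitz.

In the cases (S) and (B) we put $q=0$.

### 2.1. Variational formulation

Let $V=\{v\in H^1(\Omega;\mathbb R^d):v=0\text{ on }\Gamma_0\}$ and

$$\langle Au,v\rangle=a(u,v)=\int_\Omega\sigma(u):e(v)\,dx,\qquad \|v\|^2=a(v,v),$$

$$j(v)=\int_{\Gamma_2}g|v_T|\,ds,\qquad \langle Q(u),v\rangle=\int_{\Gamma_2}q(u_N)v_N\,ds .$$

The operator $Q$ is the derivative of a convex functional $\Psi\ge0$. Traces belong to $L^3(\Gamma)$, so $Q'$ is Lipschitz from $V$ to $\mathcal L(V,V^*)$.

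Let $K$ be $\{v\in V:v_N\le0\text{ on }\Gamma_2\}$ in the case (S), $\{v\in V:v_N=0\text{ on }\Gamma_2\}$ in the case (B), and $V$ in the case (C). Put

$$K^\circ=\{\eta\in V^*:\eta\le0\text{ on }K\},\qquad \Lambda=\{\lambda\in V^*:\lambda\le j\text{ on }V\}.$$

A *load* is an element of the separable Banach space

$$X=W^{1,1}(I;V^*),\qquad \|\ell\|_X=\|\ell(0)\|+\int_I\|\dot\ell\|\,dt .$$

A load is *regular* if $\langle\ell,v\rangle=\int_\Omega f\cdot v+\int_{\Gamma_1}p\cdot v$, where $f$ and $p$ are of class $W^{1,1}$ with values in $L^2$, and $f\in W^{1,1}(I;C(\bar B))$ for every ball $B\Subset\Omega$.

Fix $u_0\in V$. A *solution* for the load $\ell$ is a function $u\in W^{1,1}(I;V)$ for which there are $\eta,\lambda:I\to V^*$ such that, for all $t\in I$,

$$Au+Q(u)+\eta+\lambda=\ell,\tag{1}$$

$$u\in K,\qquad\eta\in K^\circ,\qquad\langle\eta,u\rangle=0,\qquad\lambda\in\Lambda,\tag{2}$$

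and

$$\langle\lambda,\dot u\rangle=j(\dot u)\ \text{ a.e. in }I,\qquad \langle\lambda(0),u(0)-u_0\rangle=j(u(0)-u_0).\tag{3}$$

Set $E(t,v)=\frac12\|v\|^2+\Psi(v)-\langle\ell(t),v\rangle$. The conditions at $t=0$ say that $u(0)$ minimizes $E(0,\cdot)+j(\cdot-u_0)$ over $K$. Thus $u(0)=u_0$ when $u_0$ satisfies the usual compatibility condition. The formulation remains meaningful when a hole destroys that compatibility.

Define a bounded operator on $V$ by $Nv=(v\cdot n)n$. The functional $\eta$ depends only on the normal trace on $\Gamma_2$, and $\lambda$ only on the tangential trace. Hence

$$\eta=N^*\eta=N^*(\ell-Au-Q(u)).\tag{4}$$

In particular, $\eta$ and $\lambda$ are determined by $u$ and $\ell$, and they belong to $X$.

**Lemma 1.** *The following hold in the cases (S), (B) and (C).*

*(i) Every load has at least one solution.*

*(ii) Every solution satisfies, almost everywhere, $\langle\eta,\dot u\rangle=0$ and*

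$$\langle(A+Q'(u))\dot u,\dot u\rangle=\langle\dot\ell,\dot u\rangle.\tag{5}$$

*Moreover, $\|\dot u\|\le\|\dot\ell\|$ and $\|u(0)\|\le\|\ell(0)\|+c$.*

*(iii) Let $u_k$ and $u$ be solutions for $\ell_k$ and $\ell$. If $\ell_k\to\ell$ in $X$ and $u_k\to u$ in $C(I;V)$, then $u_k\to u$ in $W^{1,1}(I;V)$.*

*Proof.* (i) We recall the standard argument (Mielke and Roubíček, 2015). On a grid $0=t_0<\dots<t_m=T$, let $u^k$ minimize $E(t_k,\cdot)+j(\cdot-u^{k-1})$ over $K$, with $u^{-1}=u_0$. Then $u^k$ also minimizes $E(t_k,\cdot)+j(\cdot-u^k)$. Uniform convexity gives $\|u^k-u^{k-1}\|\le\|\ell(t_k)-\ell(t_{k-1})\|$ for $k\ge1$.

As the grid is refined, a subsequence of the interpolants therefore converges weakly, at every $t$, to an absolutely continuous $u$ with $u(0)=u^0$. Since $j$ is weakly continuous, $u(t)$ minimizes $E(t,\cdot)+j(\cdot-u(t))$ over $K$. This yields (1) and (2). Comparing $u^k$ with $u^{k-1}$, summing and passing to the limit, we get

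$$E(T,u(T))+\int_Ij(\dot u)\,dt\le E(0,u(0))-\int_I\langle\dot\ell,u\rangle\,dt .$$

The function $s\mapsto\langle\eta(t),u(s)\rangle$ is maximal at $s=t$, so $\langle\eta,\dot u\rangle=0$. By the chain rule, the last inequality becomes $\int_I(j(\dot u)-\langle\lambda,\dot u\rangle)\,dt\le0$. The integrand is nonnegative, and (3) follows.

(ii) The argument for $\langle\eta,\dot u\rangle=0$ applies to every solution. Likewise $s\mapsto\langle\lambda(s),\dot u(t)\rangle$ is maximal at $s=t$, so $\langle\dot\lambda,\dot u\rangle=0$.

We claim that $\langle\dot\eta,\dot u\rangle=0$. This is clear when $K$ is a subspace. In the case (S), fix an interior time $t$ at which $u$ and $\eta$ are differentiable, and put

$$z_s=\big((u(s)-u(t))\cdot n\big)^+n .$$

On $\Gamma_2$ we have $0\le(z_s)_N\le-u_N(t)$, so $-z_s\in K$ and $u(t)+z_s\in K$. Thus $\langle\eta(\cdot),z_s\rangle$ is nonnegative and vanishes at $t$. Hence $\langle\dot\eta(t),z_s\rangle=0$. Divide by $|s-t|$ and let $s\to t$ from either side. The positive part is continuous in $H^1$, so $\langle\dot\eta,(\dot u\cdot n)^\pm n\rangle=0$. Subtraction and (4) prove the claim.

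Differentiating (1) and testing with $\dot u$ now gives (5), and hence $\|\dot u\|\le\|\dot\ell\|$. The last bound follows by testing (1) at $t=0$ with $u(0)$, since $\Lambda$ is bounded.

(iii) It suffices to argue along a subsequence. We may then assume that $\|\dot\ell_k\|,\|\dot\ell\|\le b$ with $1\le b\in L^1(I)$. Put $A_t=A+Q'(u(t))$. Expanding $\langle A_t(\dot u_k-\dot u),\dot u_k-\dot u\rangle$ and using (5) for both solutions, we obtain

$$\|\dot u_k-\dot u\|^2\le\langle\dot\ell-2A_t\dot u,\dot u_k-\dot u\rangle+b\|\dot\ell_k-\dot\ell\|+cb^2\|u_k-u\| .$$

The sequence $\dot u_k$ is bounded in $L^2(I,dt/b;V)$. Since $u_k\to u$ uniformly, it converges weakly to $\dot u$ in that space. Integrating the inequality against $dt/b$ shows that the convergence is strong. The Cauchy–Schwarz inequality then gives convergence in $L^1(I;V)$. ∎

**Definition 1.** A load $\ell$ is *stable* with constant $L$ if it has a solution $u$ such that

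$$\max_{t\in I}\|v(t)-u(t)\|\le L\|h\|_X$$

for every $h\in X$ and every solution $v$ for $\ell+h$.

A stable load has only one solution. Nearby loads may have several.

**Theorem 1.** *Let $u$ be a solution for $\ell$. Suppose that, for some $0\le\gamma\in L^1(I)$,*

$$\dot u+\gamma u\in K,\qquad\gamma\eta-\dot\eta\in K^\circ\qquad\text{a.e. in }I.\tag{6}$$

*Then $\ell$ is stable, with a constant that depends on $\ell$ and $\gamma$ only through upper bounds for $\|\ell\|_X$ and $\|\gamma\|_{L^1}$. In the cases (B) and (C), condition (6) always holds with $\gamma=0$.*

In the case (S), condition (6) says that the gap decays, and the pressure grows, at most exponentially. The contact zone may recede but may not advance.

*Proof.* The last assertion holds because $K$ is then a subspace. Let $(v,\eta',\lambda')$ solve the problem for $\ell+h$. Put $w=v-u$ and

$$R=\tfrac12\|w\|^2+\big[\Psi(v)-\Psi(u)-\langle Q(u),w\rangle\big]-\langle\eta,v\rangle\ \ge\ \tfrac12\|w\|^2 .$$

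By (2),

$$\langle\eta'-\eta,w\rangle=-\langle\eta',u\rangle-\langle\eta,v\rangle,$$

and both terms on the right are nonnegative. By (3), $\langle\lambda'-\lambda,w\rangle\ge0$ at $t=0$, and $\langle\lambda'-\lambda,\dot w\rangle\ge0$ almost everywhere.

Subtract the two equations (1). Testing with $w(0)$ gives $R(0)\le\|h\|_X\|w(0)\|$. Testing with $\dot w$ and using $\langle\eta,\dot u\rangle=\langle\eta',\dot v\rangle=0$ gives

$$\dot R\le\langle h,\dot w\rangle+\langle Q(v)-Q(u)-Q'(u)w,\dot u\rangle+\langle\eta',\dot u\rangle-\langle\dot\eta,v\rangle .$$

The second term is at most $c\|\dot\ell\|\|w\|^2$. By (6) and (4), the sum of the last two is at most

$$-\gamma\langle\eta',u\rangle-\gamma\langle\eta,v\rangle=\gamma\langle\eta'-\eta,w\rangle\le c\gamma(\|h\|_X+\|w\|)\|w\| .$$

Integrate in time, and integrate $\langle h,\dot w\rangle$ by parts. With $W=\max_I\|w\|$ we find

$$\|w(t)\|^2\le c(1+\|\gamma\|_{L^1})\|h\|_XW+c\int_0^t(\gamma+\|\dot\ell\|)\|w\|^2ds .$$

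Gronwall's lemma gives $W\le L\|h\|_X$. ∎

### 2.2. Topology optimization problem

The contact traction is the functional $\mathbf s(t)=Au(t)-\ell(t)\in V^*$. We consider costs of the form

$$J(\Omega,t)=\Phi\big(u(t)|_\Gamma,\mathbf s(t)\big),\qquad\Phi\in C^1\big(H^{1/2}(\Gamma;\mathbb R^d)\times V^*\big).\tag{7}$$

For $\phi\in V$, this class contains the functional of Myśliński (2012),

$$J_\phi(\Omega,t)=\langle\mathbf s(t),N\phi\rangle=\int_{\Gamma_2}\sigma_N\phi_N\,ds .$$

It also contains the squared dual norm $\|N^*\mathbf s(t)\|^2$ of the normal stress.

The problem is to minimize $J(\cdot,t)$ by creating traction-free holes. We call $\Omega$ *topologically optimal at time $t$* if, for each finite system of holes as in Section 3, $J(\Omega_\rho,t)\ge J(\Omega,t)$ for all small $\rho$. A minimizer under an upper bound on the volume has this property, provided that the number of holes is unrestricted and any perimeter bound is inactive.

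A subset of $X$ is *Gaussian null* if it lies in a Borel set that has measure zero for every nondegenerate Gaussian measure on $X$. For example, take smooth body forces $h_k$ with dense span in $X$ and $\sum_k\|h_k\|_{C^k}<\infty$, and independent standard normal variables $\xi_k$. For every $\ell$, the smoothly perturbed load

$$\ell+\sum_k\xi_kh_k\tag{8}$$

almost surely avoids a given Gaussian null set. We shall use the following theorem of Phelps (1978): *a real Lipschitz function on a separable Banach space is Gâteaux differentiable outside a Gaussian null set.*

## 3. Topological sensitivity analysis

A *pattern* is a nonempty bounded open Lipschitz set $\omega\subset\mathbb R^d$ whose exterior $\omega^e=\mathbb R^d\setminus\bar\omega$ is connected. A *system of holes* consists of distinct points $x_1,\dots,x_m\in\Omega$ and patterns $\omega_1,\dots,\omega_m$. For small $\rho>0$ put

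$$\Omega_\rho=\Omega\setminus\bigcup_{i=1}^m(x_i+\rho\bar\omega_i).$$

For a regular load, $u_\rho$ denotes any solution of (1)–(3) in $\Omega_\rho$, with $f$ and $u_0$ restricted to $\Omega_\rho$ and no traction on the holes. Its contact traction acts on $V$ by restriction, so (7) defines $J(\Omega_\rho,t)$.

**Definition 2.** For a single hole $x+\rho\omega$, the *topological derivative* is

$$TJ(x,\omega,t)=\lim_{\rho\to0^+}\frac{J(\Omega_\rho,t)-J(\Omega,t)}{\rho^d|\omega|}.$$

We recall the polarization tensor of a pattern (cf. Garreau *et al.*, 2001). Fix a ball $D\supset\bar\omega$. By Korn's inequality modulo rigid motions, every $\varphi\in H^1(D\setminus\bar\omega;\mathbb R^d)$ has an $H^1$ extension to $D$ with

$$\|e(\varphi)\|_{L^2(\omega)}\le c\|e(\varphi)\|_{L^2(D\setminus\omega)}.\tag{9}$$

Let $\mathcal E$ be the closure in $L^2(\omega^e;\mathcal S_d)$ of the strains of compactly supported $H^1$ fields on $\mathbb R^d$. The integral $\int_\omega e(\varphi)$ depends only on $\varphi|_{\partial\omega}$. By (9), it defines a bounded linear map $\mathbf m:\mathcal E\to\mathcal S_d$.

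For fixed $x\in\Omega$ and $\xi\in\mathcal S_d$, let $\zeta_\xi\in\mathcal E$ be the unique solution of

$$\int_{\omega^e}\mathbb C(x)\zeta_\xi:\zeta\,dy=\mathbb C(x)\xi:\mathbf m(\zeta)\qquad\forall\zeta\in\mathcal E.\tag{10}$$

Set $\mathbb P(x,\omega)\xi=\mathbb C(x)(|\omega|\xi+\mathbf m(\zeta_\xi))$. Then

$$\mathbb P\xi:\xi'=|\omega|\,\mathbb C(x)\xi:\xi'+\int_{\omega^e}\mathbb C(x)\zeta_\xi:\zeta_{\xi'}\,dy .$$

Thus $\mathbb P$ is symmetric, positive definite and continuous in $x$. It satisfies $\mathbb P(x,b\omega)=b^d\mathbb P(x,\omega)$ for $b>0$.

We also use the interior Schauder estimate for elliptic systems (Giaquinta, 1983). If $-\operatorname{div}\sigma(U)=F$ in a ball $B\Subset\Omega$, then on a smaller concentric ball, for some $\delta>0$,

$$\|U\|_{C^{1,\delta}}\le c\big(\|U\|_{H^1(B)}+\|F\|_{L^\infty(B)}\big).\tag{11}$$

### 3.1. Topological derivative form

We identify $X^*$ with the pairs $r=(r_0,r(\cdot))\in V\times L^\infty(I;V)$ through

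$$[h,r]=\langle h(0),r_0\rangle+\int_I\langle\dot h(s),r(s)\rangle\,ds .$$

Adjoint states for the observation time $t$ will satisfy, for almost every $s$,

$$\operatorname{div}\sigma(r_0)=\operatorname{div}\sigma(r(s))=0\ \text{ in }\Omega,\qquad r(s)=0\ \text{ if }s>t.\tag{12}$$

For such $r$, and a regular load with solution $u$, define

$$G_{x,\omega}(v,F;z)=\mathbb P(x,\omega)e(v)(x):e(z)(x)-|\omega|\,F(x)\cdot z(x),$$

$$\mathcal G(r;x,\omega)=G_{x,\omega}(u(0),f(0);r_0)+\int_0^tG_{x,\omega}\big(\dot u(s),\dot f(s);r(s)\big)\,ds.\tag{13}$$

The point values exist, and the integral converges, by (11). With $t$ fixed, write $\mathcal J(\ell')$ for the cost (7) in the unperforated domain, computed from any solution for the load $\ell'$.

**Theorem 2.** *In each of the cases (S), (B) and (C) there is a Gaussian null set $\mathcal N\subset X$ with the following property. Let $\ell\notin\mathcal N$ be a regular load, assumed stable in the case (S). Then, for $t=T$ and for almost every $t\in I$, there is a unique adjoint state $r\in X^*$ such that*

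$$[h,r]=\lim_{\varepsilon\to0^+}\frac{\mathcal J(\ell+\varepsilon h)-\mathcal J(\ell)}{\varepsilon}\qquad\forall h\in X.\tag{14}$$

*It satisfies (12). For every system of holes and every choice of solutions $u_\rho$,*

$$J(\Omega_\rho,t)=J(\Omega,t)+\rho^d\sum_{i=1}^m\mathcal G(r;x_i,\omega_i)+o(\rho^d).\tag{15}$$

*In particular, $TJ(x,\omega,t)=\mathcal G(r;x,\omega)/|\omega|$ for every $x\in\Omega$ and every pattern $\omega$. The exceptional loads and times do not depend on $\Phi$ or on the holes.*

For the unit disc in isotropic plane stress with Young modulus $E_Y$, one has the classical expression (Garreau *et al.*, 2001)

$$\mathbb Pe(v):e(z)=\frac{\pi}{E_Y}\big(4\,\sigma(v):\sigma(z)-\operatorname{tr}\sigma(v)\operatorname{tr}\sigma(z)\big).$$

Up to normalization, this is the bilinear form used by Myśliński (2012). If $r(s)=r_0$ on $(0,t)$, then (13) reduces to the instantaneous expression $G_{x,\omega}(u(t),f(t);r_0)$. Theorem 4 shows that no such reduction is possible in general.

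The proof rests on three lemmas. The first concerns one hole at a fixed time.

Let $B\Subset\Omega$ be a ball centred at $x$. Put $\omega_\rho=x+\rho\omega$ and $B_\rho=B\setminus\bar\omega_\rho$. Given $v\in V$ and $F\in C(\bar B;\mathbb R^d)$, let $U$ and $U_\rho$ solve $-\operatorname{div}\sigma=F$ in $B$ and in $B_\rho$, respectively. Both equal $v$ on $\partial B$, and $U_\rho$ is traction-free on $\partial\omega_\rho$. For $\varphi\in V$, let $\hat\varphi$ be the function $U$ that corresponds to the data $(\varphi,0)$. Define elements of $V^*$ by

$$\langle H_\rho(v,F),\varphi\rangle=\int_B\big(\sigma(U):e(\varphi)-F\cdot\varphi\big)-\int_{B_\rho}\big(\sigma(U_\rho):e(\varphi)-F\cdot\varphi\big),$$

$$\langle H(v,F),\varphi\rangle=G_{x,\omega}(U,F;\hat\varphi).$$

**Lemma 2.** *For small $\rho$, the linear operators $\rho^{-d}H_\rho:V\times C(\bar B;\mathbb R^d)\to V^*$ are uniformly bounded. For each $(v,F)$, we have $\rho^{-d}H_\rho(v,F)\to H(v,F)$ in the norm of $V^*$.*

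*Proof.* Let $\|v\|+\|F\|_\infty\le1$. Extend $Z_\rho=U_\rho-U$ into the hole using (9), whose constant is invariant under scaling. Then $Z_\rho\in H^1_0(B)$ and

$$\int_{B_\rho}\sigma(Z_\rho):e(\psi)=\int_{\omega_\rho}\big(\sigma(U):e(\psi)-F\cdot\psi\big)\qquad\forall\psi\in H^1_0(B).\tag{16}$$

Take $\psi=Z_\rho$. By (9), (11) and Korn's inequality in $H_0^1(B)$,

$$\|e(Z_\rho)\|_{L^2(B)}\le c\rho^{d/2}.\tag{17}$$

Extend $Z_\rho$ by zero outside $B$. The fields $\zeta_\rho(y)=e(Z_\rho)(x+\rho y)$ are then bounded in $\mathcal E$. Insert $\psi=\rho\psi_0((\cdot-x)/\rho)$ in (16), with $\psi_0$ smooth and compactly supported. Every weak limit point of $\zeta_\rho$ is seen to solve (10) with $\xi=e(U)(x)$. Therefore

$$\rho^{-d}\int_{\omega_\rho}e(Z_\rho)=\mathbf m(\zeta_\rho)\to\mathbf m(\zeta_\xi).\tag{18}$$

The value $\langle H_\rho(v,F),\varphi\rangle$ depends only on $\varphi|_{\partial B}$, so we may replace $\varphi$ by $\hat\varphi$. Since $\int_B\sigma(Z_\rho):e(\hat\varphi)=0$, we obtain

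$$\langle H_\rho(v,F),\varphi\rangle=\int_{\omega_\rho}\big(e(U+Z_\rho):\sigma(\hat\varphi)-F\cdot\hat\varphi\big).$$

By (11) and (17), this is bounded by $c\rho^d\|\varphi\|$. Replacing $\sigma(\hat\varphi)$ and $\hat\varphi$ by their values at $x$ changes it by $o(\rho^d)$, uniformly for $\|\varphi\|\le1$. Now (18) and the continuity of $e(U)$ and $F$ give the assertion. ∎

For a system of holes, choose balls $B_i\Subset\Omega$ centred at $x_i$ with disjoint closures. Let $H^i_\rho$ and $H^i$ be the corresponding operators.

**Lemma 3.** *Let $\ell$ be a regular stable load with solution $u$. For any solutions $u_\rho$ there are $h_\rho\in X$ and solutions $\tilde u_\rho$ in $\Omega$ for the loads $\ell+h_\rho$, with the same trace on $\Gamma$ and the same contact traction as $u_\rho$. Moreover,*

$$\rho^{-d}h_\rho\to h:=\sum_iH^i(u,f)\quad\text{in }X.\tag{19}$$

*If $r$ satisfies (12), then $[H^i(u,f),r]=\mathcal G(r;x_i,\omega_i)$.*

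*Proof.* Let $\tilde u_\rho=u_\rho$ outside the balls. In $B_i$, let $\tilde u_\rho$ solve $-\operatorname{div}\sigma=f$ with the boundary values of $u_\rho$. Then $\tilde u_\rho\in W^{1,1}(I;V)$. Put

$$h_\rho=\sum_iH^i_\rho(\tilde u_\rho,f).$$

By the definition of $H_\rho^i$, the functional $A\tilde u_\rho-\ell-h_\rho$ is the contact traction of $u_\rho$. The operator $Q$ and the conditions (2) and (3) involve only traces on $\Gamma_2$. Hence $\tilde u_\rho$ is a solution for $\ell+h_\rho$.

Lemma 2 and Lemma 1(ii) give

$$\|h_\rho\|_X\le c\rho^d\big(1+\|\tilde u_\rho\|_{W^{1,1}(I;V)}\big)\le c\rho^d\big(1+\|h_\rho\|_X\big),$$

so $\|h_\rho\|_X=O(\rho^d)$. By stability, $\tilde u_\rho\to u$ uniformly. By Lemma 1(iii), the convergence also holds in $W^{1,1}(I;V)$. Now write

$$\rho^{-d}H^i_\rho(\tilde u_\rho,f)=\rho^{-d}H^i_\rho(\tilde u_\rho-u,0)+\rho^{-d}H^i_\rho(u,f).$$

The first term tends to zero in $X$, by the uniform bound of Lemma 2. The second tends to $H^i(u,f)$ in $X$, by Lemma 2 and dominated convergence applied to $(\dot u,\dot f)$. This proves (19).

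The last assertion holds because $u$ satisfies the equilibrium equation in $B_i$, while (12) gives $\hat r_0=r_0$ and $\hat r(s)=r(s)$ there. ∎

**Lemma 4.** *There is a Gaussian null set $\mathcal N$ such that, for every stable $\ell\notin\mathcal N$ with solution $u$, the following holds at $t=T$ and at almost every $t$. There is a bounded linear map $W_t:X\to V$ such that*

$$\varepsilon^{-1}(v_\varepsilon(t)-u(t))\rightharpoonup W_th\qquad(\varepsilon\to0^+)$$

*whenever $h_\varepsilon\to h$ in $X$ and $v_\varepsilon$ is a solution for $\ell+\varepsilon h_\varepsilon$.*

*Proof.* For $L\in\mathbb N$, let $X_L$ be the set of loads that are stable with constant $L$. We discard empty sets, and write $S\ell$ for the solution when $\ell\in X_L$. Choose a dense sequence $(\ell_i)$ in $X_L$ and a dense sequence $(\varphi_k)$ in the unit ball of $V^*$. Put $d_L=\operatorname{dist}(\cdot,X_L)$ and

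$$F_{Lk}(t,\ell')=\inf_i\big\{\langle\varphi_k,S\ell_i(t)\rangle+L\|\ell'-\ell_i\|_X\big\}.$$

This function is Borel on $I\times X$ and $L$-Lipschitz in $\ell'$. On $X_L$ it equals $\langle\varphi_k,S\ell'(t)\rangle$. Definition 1 therefore gives, for any $\ell'\in X$ and any solution $v$ for $\ell'$,

$$|\langle\varphi_k,v(t)\rangle-F_{Lk}(t,\ell')|\le2L\,d_L(\ell').\tag{20}$$

Let $Z$ be the set of pairs $(t,\ell)$ at which some $d_L$ or some $F_{Lk}(t,\cdot)$ is not Gâteaux differentiable. For Lipschitz functions, differentiability can be tested with countably many directions and rational increments, so $Z$ is Borel. By the theorem of Phelps, each section $Z_t\subset X$ is Gaussian null. By Fubini's theorem, so is

$$\mathcal N=Z_T\cup\big\{\ell:\ |\{t:(t,\ell)\in Z\}|>0\big\}.$$

Let $\ell\in X_L$ and $(t,\ell)\notin Z$. The function $d_L$ is minimal at $\ell$, so its derivative there is zero. Thus $d_L(\ell+\varepsilon h_\varepsilon)=o(\varepsilon)$. By (20),

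$$\varepsilon^{-1}\langle\varphi_k,v_\varepsilon(t)-u(t)\rangle\to D_\ell F_{Lk}(t,\ell)h\qquad\text{for all }k.$$

The difference quotients have norm at most $L\|h_\varepsilon\|_X$, so they converge weakly. The limit is linear in $h$ and has norm at most $L\|h\|_X$. ∎

*Proof of Theorem 2.* By Theorem 1 or by assumption, $\ell$ is stable. Take $\mathcal N$ and $t$ as in Lemma 4, and let $h_\varepsilon\to h$. When $\ell$ is replaced by $\ell+\varepsilon h_\varepsilon$, the arguments of $\Phi$ change by $O(\varepsilon)$. Since $\Phi$ is Fréchet differentiable,

$$\frac{\mathcal J(\ell+\varepsilon h_\varepsilon)-\mathcal J(\ell)}\varepsilon\to\Phi'\big(u(t)|_\Gamma,\mathbf s(t)\big)\big(W_th|_\Gamma,\ AW_th-h(t)\big)\tag{21}$$

for any choice of solutions. The limit is a bounded linear functional of $h$. It defines $r$ and gives (14).

If $\psi\in W^{1,1}(I;H_0^1(\Omega))$, then $u+\varepsilon\psi$ is a solution for $\ell+\varepsilon A\psi$ with the same cost. So $[A\psi,r]=0$, which is the first part of (12).

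If $h=0$ on $[0,t]$, apply Lemma 1(i) on $[t,T]$ with initial datum $u(t)$. This continues $u|_{[0,t]}$ to a solution for $\ell+\varepsilon h$. So $[h,r]=0$, which is the second part of (12).

Finally, apply (21) with $\varepsilon=\rho^d$ to the solutions $\tilde u_\rho$ of Lemma 3. This gives (15). ∎

**Remark 1.** Let $q=0$ and $J=J_\phi$. Suppose that $\psi\in W^{1,1}(I;V)$ and $\nu,\mu\in X$ are such that $(u+\varepsilon\psi,\eta+\varepsilon\nu,\lambda+\varepsilon\mu)$ satisfies (2) and (3) for small $\varepsilon>0$. Then (14) gives the adjoint equation

$$[A\psi+\nu+\mu,r]=-\langle\nu(t),\phi\rangle .$$

We do not claim that these equations alone determine $r$.

**Remark 2.** If $\mathbb C$ is constant and $\Gamma_1\neq\emptyset$, a random perturbation of the traction alone suffices, so one may keep $f=0$.

To see this, let $V_0=\{v\in V:v=0\text{ on }\Gamma_2\}$ and $X_0=AW^{1,1}(I;V_0)$. The set $\mathcal N_0\subset\mathcal N$ of stable loads for which the conclusion of Lemma 4 fails is invariant under translations by $X_0$. An element of $V$ that annihilates $AV_0$ and all tractions solves the homogeneous equations with zero Cauchy data on $\Gamma_1$. Its extension by zero across $\Gamma_1$ is analytic, so it vanishes. Hence $X_0$ and the tractions span a dense subspace of $X$.

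Let $\mu_1$ be the law of $\ell+p'$, where $p'$ is a nondegenerate Gaussian element of $W^{1,1}(I;L^2(\Gamma_1))$. Let $\mu_0$ be a nondegenerate Gaussian measure on $X_0$. Then $\mu_1*\mu_0$ is nondegenerate on $X$. Fubini's theorem and the invariance of $\mathcal N_0$ give $\mu_1(\mathcal N_0)=0$.

### 3.2. Necessary optimality condition

Under the assumptions of Theorem 2, topological optimality gives $TJ(x,\omega,t)\ge0$ for all $x$ and $\omega$. However, $\mathcal N$ depends on $\Omega$, and a given load may be exceptional for its own optimal domain. We therefore need a condition with no exceptional set.

In the cases (B) and (C), the function $\mathcal J$ is locally Lipschitz by Theorem 1. Its generalized gradient $\partial\mathcal J(\ell)\subset X^*$ is the nonempty convex weak\* compact set with support function

$$\mathcal J^\circ(\ell;h)=\limsup_{\ell'\to\ell,\ \varepsilon\to0^+}\frac{\mathcal J(\ell'+\varepsilon h)-\mathcal J(\ell')}\varepsilon$$

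(Clarke, 1983, Proposition 2.1.2).

**Theorem 3.** *Consider the case (B) or (C), any regular load $\ell$ and any $t\in I$.*

*(i) Every $r\in\partial\mathcal J(\ell)$ satisfies (12). For each system of holes, $\rho^{-d}(J(\Omega_\rho,t)-J(\Omega,t))$ is bounded as $\rho\to0^+$. Each of its limit points equals $\sum_i\mathcal G(r;x_i,\omega_i)$ for some $r\in\partial\mathcal J(\ell)$.*

*(ii) If $\Omega$ is topologically optimal at time $t$, there is a single $r\in\partial\mathcal J(\ell)$ such that*

$$\mathcal G(r;x,\omega)\ge0\qquad\text{for all }x\in\Omega\text{ and all patterns }\omega.\tag{22}$$

*Proof.* (i) As in the proof of Theorem 2, $\mathcal J$ is invariant under adding to any load either $A\psi$, with $\psi\in W^{1,1}(I;H^1_0(\Omega))$, or a load that vanishes on $[0,t]$. Hence $\mathcal J^\circ(\ell;\cdot)$ vanishes on these two subspaces, which gives (12).

By Lemma 3, $J(\Omega_\rho,t)=\mathcal J(\ell+\rho^dh)+o(\rho^d)$, with $h$ as in (19). The quotient is thus bounded, and its limit points lie between $-\mathcal J^\circ(\ell;-h)$ and $\mathcal J^\circ(\ell;h)$. This interval is the set of the values $[h,r]$ with $r\in\partial\mathcal J(\ell)$.

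(ii) Take finitely many pairs $(x_i,\omega_i)$, at first with distinct points. The set

$$C=\big\{(\mathcal G(r;x_i,\omega_i))_{i=1}^m:\ r\in\partial\mathcal J(\ell)\big\}\subset\mathbb R^m$$

is convex and compact. Suppose that it does not meet $[0,\infty)^m$. By separation and compactness there are $b_i>0$ with $\sum_ib_iz_i<0$ for all $z\in C$. Now $\mathcal G(r;x_i,b_i^{1/d}\omega_i)=b_i\mathcal G(r;x_i,\omega_i)$. By (i), small holes with patterns $b_i^{1/d}\omega_i$ lower the cost, which is a contradiction. So some $r$ satisfies these $m$ inequalities.

By (11) and dominated convergence, $\mathcal G(r;\cdot,\omega)$ is continuous, uniformly in $r\in\partial\mathcal J(\ell)$. Approximating by distinct points and using weak\* compactness, we reach the same conclusion when some $x_i$ coincide. The weak\* closed sets $\{r\in\partial\mathcal J(\ell):\mathcal G(r;x,\omega)\ge0\}$ therefore have the finite intersection property, and (22) follows. ∎

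The *time-discrete problem* on a grid $0=t_0<\dots<t_M=T$ is the incremental scheme in the proof of Lemma 1(i). Its load space is $(V^*)^{M+1}$. A load is regular if each $f(t_k)\in L^2(\Omega)$ is continuous in $\Omega$ and each $p(t_k)\in L^2(\Gamma_1)$. In $[h,r]$ and in (13), time derivatives become increments and integrals become sums.

**Corollary 1.** *For the time-discrete problem, all loads are stable in each of the cases (S), (B) and (C). Theorems 2 and 3 hold in all three cases, at every grid time.*

*Proof.* Let $w^k$ be the difference of the solutions for $\ell+h$ and $\ell$, with $w^{-1}=0$. Test the difference of the equations (1) with $w^k-(w^{k-1}-Nw^{k-1})$. On $\Gamma_2$, this function has the normal trace of $w^k$ and the tangential trace of $w^k-w^{k-1}$. By monotonicity, the terms containing $Q$, $\eta$ and $\lambda$ are nonnegative. Hence

$$\|w^k\|\le c\big(\|h(t_k)\|+\|w^{k-1}\|\big),$$

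and the solution map is globally Lipschitz. On a finite grid, this supplies both the bound and the convergence for which Lemma 3 used Lemma 1(ii) and (iii). The remaining arguments are unchanged. ∎

### 3.3. Dependence on the loading history

In this subsection and the next we consider the case (S) with $d=2$ and $g=1$. The material is homogeneous and isotropic, with Lamé constants $\lambda_0,\mu_0$. The set $\Gamma_2$ is a $C^\infty$ closed curve forming a component of $\Gamma$, such as the rim of a wheel with a clamped hub. Tangential vectors are identified with scalars through a unit tangent $\tau$. Two standard facts will be used.

First, given smooth $y,z$ on $\Gamma_2$, let $w[y,z]\in V$ have trace $yn+z\tau$ on $\Gamma_2$ and be $a$-orthogonal to the space $V_0$ of Remark 2. Denote its tractions on $\Gamma_2$ by $\Sigma_N(y,z)$ and $\Sigma_T(y,z)$. This Dirichlet-to-Neumann map is a classical pseudodifferential operator whose principal part is that of the half-plane (Nakamura and Uhlmann, 1995; Tan and Liu, 2022). With respect to arc length,

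$$\Sigma_N=\alpha|D|y+\beta z'+R_1(y,z),\qquad\Sigma_T=\alpha|D|z-\beta y'+R_2(y,z).\tag{23}$$

Here $|D|$ is the Fourier multiplier with symbol $|\xi|$, the operators $R_i$ have order zero, and

$$\alpha=\frac{2\mu_0(\lambda_0+2\mu_0)}{\lambda_0+3\mu_0}>0,\qquad|\beta|=\frac{2\mu_0^2}{\lambda_0+3\mu_0}>0 .$$

Second, the trace and the traction of a field determine its normal derivative. Hence, for any collar of $\Gamma_2$, there is a continuous linear map $\mathcal L$ that sends smooth data $(b_1,b_2)$ to a smooth field supported in that collar, with trace $b_1$ and traction $b_2$ on $\Gamma_2$.

Myśliński (2012) requires $\phi$ to have nonpositive components and norm at most one. In both examples we only need a certain nonzero linear map not to vanish at $\phi|_{\Gamma_2}$, so these restrictions can be met.

**Theorem 4.** *In the setting of this subsection, let $T=3$. There are $x_0\in\Omega$, $\phi\in V$, an initial datum $u_0$ and a regular stable load, with $p=0$ and with $f$ smooth in space and Lipschitz in time, such that $u(0)=u_0$ and the following holds for all $t\in[2,3]$. Both $u(t)$ and $f(t)$ vanish near $x_0$, yet $TJ_\phi(x_0,\omega,t)$ exists and is positive for every pattern $\omega$.*

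The formula in Lemma 1 of Myśliński (2012) gives zero at these times.

*Proof.* Let $V_1=\{v\in V:v_N=0\text{ on }\Gamma_2\}$. For $i=0,1$, let $r^i\in-N\phi+V_i$ be $a$-orthogonal to $V_i$. Since $\beta\ne0$, we can choose a smooth $\phi$ with $\Sigma_T(\phi_N,0)\not\equiv0$. Then $\sigma_T(r^0)\not\equiv0$ on $\Gamma_2$, whereas $\sigma_T(r^1)=0$. Thus $r^1\ne r^0$, and there is $x_0\in\Omega$ with

$$\xi:=e(r^1-r^0)(x_0)\ne0 .$$

Take $U\in C_c^\infty(\Omega;\mathbb R^2)$ equal to $\xi(x-x_0)$ on a ball $B$ centred at $x_0$, and a collar disjoint from $\bar B$. Set

$$\theta(t)=\min\{1,(3-t)/2\},\qquad b(t)=(1-|t-1|)^+,$$

$$u(t)=\mathcal L\big(\min(t,1)\tau,\,-n-\theta(t)\tau\big)+b(t)U .$$

Let $f=-\operatorname{div}\sigma(u)$, $p=0$ and $u_0=u(0)$. The body stays in contact under unit pressure, slides until $t=1$ and sticks afterwards. So $u$ is a solution, and (6) holds. In $B$ we have $f=0$ at all times, and $u(t)=0$ for $t\ge2$.

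The direction in (19) is $h(t)=b(t)h_1$, where $\langle h_1,\varphi\rangle=\mathbb P\xi:e(\hat\varphi)(x_0)$. Let $w^i\in V_i$ satisfy $a(w^i,\varphi)=\langle h_1,\varphi\rangle$ for all $\varphi\in V_i$. Both fields are smooth near $\Gamma_2$. Put

$$w(t)=tw^1\quad(t\le1),\qquad w(t)=w^1-\min(t-1,1)\,w^0\quad(t\ge1).$$

For small $\varepsilon>0$, the field $u+\varepsilon w$ has the following properties on $\Gamma_2$.

- Its normal displacement is zero. Its pressure is $1+O(\varepsilon)$, with time derivative $O(\varepsilon)$.
- For $t<1$, its sliding velocity is $1+O(\varepsilon)$ and $\sigma_T=-1$.
- For $t>1$, it sticks, and $|\sigma_T|\le(3-t)/2+c\varepsilon(t-1)\le1$.

It is therefore a solution for $\ell+\varepsilon h$, and it satisfies (6) with $\gamma=1$. By Theorem 1, these loads are stable with a common constant. Lemma 3 then gives $\tilde u_\rho=u+\rho^2w+o(\rho^2)$ in $C(I;V)$.

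For $t\ge2$ we have $h(t)=0$. Also $a(w^i,N\phi)=a(w^i,N\phi+r^i)=\langle h_1,N\phi+r^i\rangle$. Consequently,

$$|\omega|\,TJ_\phi(x_0,\omega,t)=a(w^1-w^0,N\phi)=\langle h_1,r^1-r^0\rangle=\mathbb P\xi:\xi>0 .\qquad∎$$

**Remark 3.** Replace $u_0$ by a field with $u_{0T}=-1$ on $\Gamma_2$, so that the initial step also slides. The same construction, with $w(t)\in V_1$ up to time $1$ and increments in $V_0$ afterwards, then works for every body force perturbation that is small in $W^{1,\infty}(I;C^1(\bar\Omega))$. Such perturbations have positive probability in (8). For this $u_0$, the loads satisfying (6) in the case (S) therefore do not form a Gaussian null set.

### 3.4. Failure of uniqueness

**Theorem 5.** *In the setting of Section 3.3, let $x_0\in\Omega$. There are $f\in C^\infty(I\times\bar\Omega;\mathbb R^2)$, $u_0\in V$ and $\phi\in V$ for which the problem with $p=0$ has two solutions $u$ and $v$ such that:*

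*(i) $u(0)=v(0)=u_0$, and the values of $J_\phi$ for $u$ and $v$ differ at all times close to $T$;*

*(ii) $u$ is also a solution in $\Omega_\rho$ for every small hole at $x_0$.*

*For the state $v$ and the choice $u_\rho=u$, the quotient in Definition 2 is thus unbounded at these times.*

*Proof.* We first build the difference $w[y,z]$ of the two solutions. It must satisfy $y\Sigma_N\le0$ and $\dot z\,\Sigma_T\le0$. We find a cycle that obeys these inequalities and amplifies $z$, and then repeat it at smaller and smaller amplitudes as $t\to0$.

*Step 1. The base profile.* Let $x$ be arc length on $\Gamma_2$, and let $z_0=\cos kx$ with a large admissible frequency $k$. Put $S_0=\Sigma_N(0,z_0)$. By (23),

$$S_0=-\beta k\sin kx+O(1),\qquad S_0'=-\beta k^2\cos kx+O(k).$$

We fix $k$ so large that all zeros of $S_0$ are simple.

*Step 2. Control of the tangential traction.* We claim that, for every $x\in\Gamma_2$ and $\varsigma\in\{-1,1\}$, there are smooth functions $y_1,y_2$, each of constant sign and with disjoint supports, such that:

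(a) $\varsigma\,\Sigma_T(y_1+y_2,z_0)(x)<0$;

(b) for $\theta\in[0,1]$, $\Sigma_N(\theta y_1,z_0)$ has strictly the sign opposite to that of $y_1$ on $\operatorname{supp}y_1$;

(c) for $\theta\in[0,1]$ and $i=1,2$, $\Sigma_N(y_1+\theta y_2,z_0)$ has strictly the sign opposite to that of $y_i$ on $\operatorname{supp}y_i$.

We first choose $y_1$ so that (b) holds, $x\notin\operatorname{supp}y_1$, and $b:=\Sigma_N(y_1,z_0)(x)\ne0$. If $S_0(x)\ne0$, take $y_1=0$.

Suppose that $S_0(x)=0$. By (23), the kernel of $y\mapsto\Sigma_N(y,0)$ is smooth off the diagonal and equals $-\alpha\pi^{-1}|x-x'|^{-2}+O(|x-x'|^{-1})$. Choose $x'\ne x$ so close to $x$ that this kernel and $S_0(x')$ are both nonzero. Let $y_1$ be a small bump concentrated near $x'$, with sign opposite to that of $S_0(x')$. It has the three required properties.

To construct $y_2$, recall that the function $Y_0(\xi)=((1-\xi^2)^+)^{1/2}$ on $\mathbb R$ satisfies

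$$|D|Y_0=1-\mathbf 1_{\{|\xi|>1\}}\frac{|\xi|}{\sqrt{\xi^2-1}}\le1 .$$

Its derivative is unbounded above and below. By mollifying and translating, we obtain $0\le Y\in C_c^\infty(\mathbb R)$ with $|D|Y\le1$ and with $Y'(0)$ as large as we please, of either sign.

Put $Y_\delta=\delta Y((\cdot-x)/\delta)$ on $\Gamma_2$. Then $\|Y_\delta\|_{H^1}\to0$ as $\delta\to0$, so the terms of order zero in (23) tend to zero uniformly. The periodic operator $|D|$ differs from that on the line by a smoothing operator. It follows that, as $\delta\to0$,

$$\Sigma_N(Y_\delta,0)\le\alpha+o(1)\ \text{ on }\Gamma_2,\qquad\Sigma_T(Y_\delta,0)(x)=-\beta Y'(0)+o(1),$$

and $\Sigma_N(Y_\delta,0)\to0$ uniformly away from $x$.

Take $y_2=-bY_\delta/(2\alpha)$. On $\operatorname{supp}y_2$,

$$\operatorname{sgn}(b)\,\Sigma_N(y_1+\theta y_2,z_0)\ge|b|/2-o(1),$$

and on $\operatorname{supp}y_1$ the effect of $y_2$ is $o(1)$. Moreover,

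$$\Sigma_T(y_1+y_2,z_0)(x)=\Sigma_T(y_1,z_0)(x)+\frac{b\beta}{2\alpha}Y'(0)+o(1).$$

Choosing first $Y$ and then $\delta$ gives (a) and (c).

*Step 3. An amplifying cycle.* Inequality (a) persists near $x$. Cover $\Gamma_2$ by finitely many arcs on each of which both signs are available, and take a subordinate partition of unity $(\chi_i)$. Write

$$z_0=\sum_i\chi_i(z_0+1)-\sum_i\chi_i=:\sum_{l=1}^Md_l .$$

Each $d_l$ is smooth and has a constant sign $\varsigma_l$. It comes with a pair $(y_1^l,y_2^l)$ that satisfies (b), (c) and

$$\varsigma_l\,\Sigma_T(y_1^l+y_2^l,z_0)<0\quad\text{on }\operatorname{supp}d_l .$$

These are finitely many strict inequalities on compact sets. For a small fixed $\varepsilon>0$, they remain true when $z_0$ is replaced by $z_0+\varepsilon\sum_l\theta_ld_l$ with $\theta_l\in[0,1]$.

Start from $(y,z)=(0,z_0)$. For $l=1,\dots,M$ in turn, perform five linear moves: add $y_1^l$ to $y$, add $y_2^l$ to $y$, add $\varepsilon d_l$ to $z$, remove $y_2^l$, and remove $y_1^l$. The path ends at $(0,\kappa z_0)$, where $\kappa=1+\varepsilon$.

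Parametrize the path smoothly and monotonically by $s\in[0,1]$, keeping it constant near the ends of each move. Extend it to $s\le0$ by $(y,z)(s-1)=\kappa^{-1}(y,z)(s)$. By construction, $y^\pm$ and $(\partial_sz)^\pm$ are smooth.

Write $\Sigma_N,\Sigma_T$ for the tractions along the path. By compactness and scaling, there is $c_0>0$ such that, for $s\le0$,

$$\pm\Sigma_N\le-c_0\kappa^s\ \text{ where }\pm y>0,\qquad\pm\Sigma_T\le-c_0\kappa^s\ \text{ where }\pm\partial_sz>0.\tag{24}$$

After multiplying the path and $c_0$ by a small positive number, we also have $|\Sigma_T|+c_0\kappa^s\le1$.

*Step 4. The two solutions.* Let $\mathsf M\in C^\infty(\mathbb R)$ satisfy $a^+\le\mathsf M(a)\le a^++1$, with $\mathsf M(a)=a^+$ for $|a|\ge1$. Put $\mathsf M_s(a)=c_0\kappa^s\mathsf M(a/(c_0\kappa^s))$. Using $\mathcal L$ with a collar whose closure avoids $x_0$, define $u(s)$ by the data

$$u_N=-y^+,\qquad u_T=\int_{-\infty}^s(\partial_sz)^-,$$

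$$\sigma_N(u)=-\mathsf M_s(\Sigma_N),\qquad\sigma_T(u)=-1+\mathsf M_s(-\Sigma_T).$$

Let $v=u+w[y,z]$ and $f=-\operatorname{div}\sigma(u)$. Both fields are in equilibrium with $f$ and $p=0$. The data of $v$ are

$$v_N=-y^-,\qquad v_T=\int_{-\infty}^s(\partial_sz)^+,$$

$$\sigma_N(v)=\Sigma_N-\mathsf M_s(\Sigma_N),\qquad\sigma_T(v)=-1+\mathsf M_s(-\Sigma_T)+\Sigma_T .$$

For both fields, the normal displacement and the normal traction are nonpositive. The sliding velocity is nonnegative, and $\sigma_T\in[-1,0]$. By (24):

- $\sigma_N(u)=0$ where $y>0$, and $\sigma_N(v)=0$ where $y<0$;
- $\sigma_T(u)=-1$ where $\partial_sz<0$, and $\sigma_T(v)=-1$ where $\partial_sz>0$.

So both fields satisfy the Signorini and Tresca conditions.

Finally, put $s=1-T/t$ and $u_0=\mathcal L(0,-\tau)$. The friction law is unaffected by this increasing change of time. All derivatives of $u-u_0$ with respect to $s$ and the space variables are $O(\kappa^s)$. So are $w[y,z]$ and its $s$-derivative in $V$. Hence $f$ is smooth up to $t=0$, and $u,v\in W^{1,1}(I;V)$ are solutions that start from $u_0$.

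At $t=T$, the difference $\sigma_N(v)-\sigma_N(u)$ is a positive multiple of $S_0$. Choosing $\phi$ with $\int_{\Gamma_2}S_0\phi_N\ne0$ gives (i). Assertion (ii) holds because $u$ and $f$ vanish near $x_0$. ∎

## 4. Conclusions

At a stable load, a small hole acts on a quasistatic frictional process, to first order, as an additional load determined by the local history of strain and body force. This yields the topological derivative (13) for almost every stable regular load. For bilateral contact, smooth normal compliance and the time-discrete Signorini problem, stability is automatic, and the optimality condition (22) holds for every regular load.

For the Signorini problem in continuous time, Theorem 5 rules out an expansion that is valid for all smooth loads and all solutions. We have not determined whether almost every load is stable in that case. A positive answer would extend Theorem 2 to advancing contact with a rigid foundation.

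## References

Amstutz, S., Takahashi, T. and Vexler, B. (2008). Topological sensitivity analysis for time-dependent problems, *ESAIM: Control, Optimisation and Calculus of Variations* **14**(3): 427–455.

Ballard, P. (1999). A counter-example to uniqueness in quasi-static elastic contact problems with small friction, *International Journal of Engineering Science* **37**(2): 163–178.

Bongiorno, D. (1998). Stepanoff's theorem in separable Banach spaces, *Commentationes Mathematicae Universitatis Carolinae* **39**(2): 323–335.

Brokate, M. and Christof, C. (2025). Directional differentiability for solution operators of sweeping processes with convex polyhedral admissible sets, arXiv:2503.17740.

Christof, C. and Wachsmuth, G. (2018). On the non-polyhedricity of sets with upper and lower bounds in dual spaces, *GAMM-Mitteilungen* **40**(4): 339–350.

Clarke, F.H. (1983). *Optimization and Nonsmooth Analysis*, Wiley, New York, NY.

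Duda, J. (2008). On Gâteaux differentiability of pointwise Lipschitz mappings, *Canadian Mathematical Bulletin* **51**(2): 205–216.

Eschenauer, H.A., Kobelev, V.V. and Schumacher, A. (1994). Bubble method for topology and shape optimization of structures, *Structural Optimization* **8**(1): 42–51.

Garreau, S., Guillaume, Ph. and Masmoudi, M. (2001). The topological asymptotic for PDE systems: The elasticity case, *SIAM Journal on Control and Optimization* **39**(6): 1756–1778.

Giaquinta, M. (1983). *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*, Princeton University Press, Princeton, NJ.

Giusti, S.M., Sokołowski, J. and Stebel, J. (2015). On topological derivatives for contact problems in elasticity, *Journal of Optimization Theory and Applications* **165**(1): 279–294.

Krejčí, P. (1996). *Hysteresis, Convexity and Dissipation in Hyperbolic Equations*, Gakkōtosho, Tokyo.

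Lopes, C.G., dos Santos, R.B., Novotny, A.A. and Sokołowski, J. (2017). Asymptotic analysis of variational inequalities with applications to optimum design in elasticity, *Asymptotic Analysis* **102**, DOI: 10.3233/ASY-171416.

Mielke, A. and Roubíček, T. (2015). *Rate-Independent Systems: Theory and Application*, Springer, New York, NY.

Mielke, A. and Theil, F. (2004). On rate-independent hysteresis models, *Nonlinear Differential Equations and Applications* **11**(2): 151–189.

Mignot, F. (1976). Contrôle dans les inéquations variationelles elliptiques, *Journal of Functional Analysis* **22**(2): 130–185.

Myśliński, A. (2012). Topology optimization of quasistatic contact problems, *International Journal of Applied Mathematics and Computer Science* **22**(2): 269–280.

Nakamura, G. and Uhlmann, G. (1995). Inverse problems at the boundary for an elastic medium, *SIAM Journal on Mathematical Analysis* **26**(2): 263–279.

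Phelps, R.R. (1978). Gaussian null sets and differentiability of Lipschitz map on Banach spaces, *Pacific Journal of Mathematics* **77**(2): 523–531.

Sokołowski, J. and Żochowski, A. (1999). On the topological derivative in shape optimization, *SIAM Journal on Control and Optimization* **37**(4): 1251–1272.

Sokołowski, J. and Żochowski, A. (2005). Modelling of topological derivatives for contact problems, *Numerische Mathematik* **102**(1): 145–179.

Tan, X. and Liu, G. (2022). Determining Lamé coefficients by elastic Dirichlet-to-Neumann map on a Riemannian manifold, arXiv:2211.06650.
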